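\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{assumptionDa}{(D.1)}
\newtheorem*{assumptionDb}{(D.2)}
\newtheorem*{assumptionHa}{(H.1)}
\newtheorem*{assumptionHb}{(H.2)}
\newtheorem*{assumptionK}{(K)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\spc}{\mathcal{S}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pbf}{\mathbf{P}}

\title{\bf A Short Consistency Proof for the Conditional Variance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

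\begin{document}
\maketitle

\begin{abstract}
The \textit{Conditional Variance Estimator} (CVE) of Fertl and Bura estimates the mean subspace of a regression by minimizing an average of local variances. We give a short proof that CVE is consistent and that its objective function converges uniformly. The proof rests on a deterministic fact: the total weight that an observation receives from all slices is bounded by a constant. The objective function therefore concentrates as a whole, and no uniform approximation of the local variances is needed. The argument gives almost sure convergence under second moments and the basic bandwidth conditions, without compact support or smoothness.
\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $\X\in\real^p$ a vector of continuous predictors, related by
\begin{equation}\label{model}
Y=g(\B^T\X)+\epsilon .
\end{equation}
Here the error $\epsilon$ is centered and independent of $\X$, the link $g$ is unknown, and $\B$ belongs to the Stiefel manifold $\spc(p,k)=\{\U\in\real^{p\times k}:\U^T\U=\I_k\}$. The model implies
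\begin{equation}\label{mean}
\E(Y\mid\X)=\E(Y\mid\B^T\X),
\end{equation}
and the target of estimation is the mean subspace $\spn\{\B\}$ \cite{CookLi}. We take $1\le k<p$, since nothing is left to estimate when $k=p$, and write $q=p-k$.

Fertl and Bura \cite{FB} proposed the \textit{conditional variance estimator} as an alternative to minimum average variance estimation \cite{Xia}. Their main result, Theorem~4 of \cite{FB}, is its consistency. They derive it from their Theorem~3, the uniform convergence of the sample objective function. (Numbering and descriptions of proofs refer to the arXiv versions.)

Their proof passes through eight auxiliary results. Following \cite{Hansen}, kernel sums are approximated uniformly in both the subspace and the location of the slice. This takes a truncation tuned to the bandwidth, a dominating kernel, a covering, Bernstein's inequality and a Taylor expansion. Ratios of these sums are formed next, which calls for a separate treatment of the boundary of the support, where the limiting denominator can vanish. Finally, a Lipschitz estimate for the population conditional moments and a second covering handle the average over slices. The only other proof we know of, for the ensemble version of CVE \cite{FBens}, takes the same route.

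We apply a concentration inequality to the objective function itself. A single observation can change it by only $O(1/n)$ when the response is bounded, whatever the bandwidth and however sparse the slices. It then remains to find the limit of its expectation. That involves just one slice, for which Chebyshev's inequality is enough.

The tools come from the distribution-free theory of nonparametric regression. The use of a bound on the weights to reduce to a dense class of functions goes back to Stone \cite{Stone}. Covering arguments that give such bounds for kernel weights are due to Devroye and Wagner \cite{DW} and Spiegelman and Sacks \cite{SS}. Closest in method are Devroye and Krzy\.zak \cite{DK}, who combined a covering lemma with a martingale inequality to control the $L^1$ error of kernel regression; see also \cite[Ch.~23]{GKKW}. Our Lemma~\ref{lem:weights} is their covering lemma for an empirical measure, and we include its proof. Our contribution is to observe that this lemma gives the CVE objective bounded differences, random denominators included, and to base the consistency proof on that.

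\section{Motivation}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\Pbf_{\V}$ for the orthogonal projection onto $\spn\{\V\}$. Given $\V\in\spc(p,q)$, the matrix $\U\in\spc(p,k)$ is always a basis of $\spn\{\V\}^\perp$. Two assumptions are made on the distribution of $(Y,\X)$. The additive form \eqref{model} is not needed.

\begin{assumptionDa}
$\X$ has a Lebesgue density $f_\X$, $\E\|\X\|^2<\infty$ and $\E(Y^2)<\infty$.
\end{assumptionDa}

\begin{assumptionDb}
$\spn\{\B\}$ is identifiable: it satisfies \eqref{mean}, and no other subspace of dimension $k$ does.
\end{assumptionDb}

\begin{remark}
Identifiability is presupposed in \cite{FB} and is invoked in the proof of Theorem~4 there. The corresponding hypothesis is that $g$ be non-constant in all its arguments. This has to be understood as non-constant in every direction on the support of the predictors, and Theorem~\ref{thm:pop}(b) shows that (D.2) then holds. Coordinate directions alone are not enough. For $g(z_1,z_2)=z_1+z_2$ and $p=3$, the orthonormal pairs $(1,0,0)^T,(0,1,0)^T$ and $(1/2,1/2,\pm1/\sqrt2)^T$ span different planes and generate the same data, so no estimator is consistent for both.
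\end{remark}

\begin{definition}
The population objective function is
\begin{equation}\label{L}
L(\V)=\E\,\Var(Y\mid\U^T\X)=\E\big(Y-\E(Y\mid\U^T\X)\big)^2,\qquad \V\in\spc(p,q).
\end{equation}
\end{definition}

This is the objective function of \cite{FB}, because $\X\in s+\spn\{\V\}$ means $\U^T\X=\U^Ts$.

\begin{thm}\label{thm:pop}
Assume (D.1), and let $\eta^2=\E\,\Var(Y\mid\X)$.
\begin{itemize}
\item[(a)] $L(\V)\ge\eta^2$, with equality if and only if $\E(Y\mid\X)=\E(Y\mid\U^T\X)$ almost surely. Under (D.2), the minimizers of $L$ are therefore the orthonormal bases of $\spn\{\B\}^\perp$.
\item[(b)] Let \eqref{model} hold with $f_\X$ continuous and $g$ continuously differentiable. Suppose that for each nonzero $a\in\real^k$ there is an $x$ with $f_\X(x)>0$ and $a^T\nabla g(\B^Tx)\ne0$. Then (D.2) holds.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from $L(\V)=\eta^2+\E\big(\E(Y\mid\X)-\E(Y\mid\U^T\X)\big)^2$.

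For (b), suppose $g(\B^T\X)=\phi(\U^T\X)$ almost surely. In the coordinates $x=\U z+\V r$, each point of $\{f_\X>0\}$ has a product neighborhood on which $g(\B^T(\U z+\V r))=\phi(z)$ almost everywhere. By Fubini's theorem and continuity, the left side does not depend on $r$ there. Thus $\V^T\B\nabla g(\B^Tx)=0$ whenever $f_\X(x)>0$. Every column of $\B^T\V$ must then vanish, so $\spn\{\U\}=\spn\{\B\}$.
\end{proof}

\section{Estimation}

Let $(Y_i,\X_i)$, $i\ge1$, be independent copies of $(Y,\X)$. The squared distance from $\X_i$ to $s+\spn\{\V\}$ is
\[
d_i(\V,s)=(\X_i-s)^T(\I_p-\Pbf_\V)(\X_i-s)=\|\U^T(\X_i-s)\|^2 .
\]
A \textit{slice} around this affine subspace is specified by a deterministic squared width $h_n>0$ and a kernel $K$, subject to the following conditions.

\begin{assumptionHa}
$h_n\to0$.
\end{assumptionHa}

\begin{assumptionHb}
$nh_n^{k/2}\to\infty$.
\end{assumptionHb}

\begin{assumptionK}
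$K:[0,\infty)\to[0,\infty)$ is non-increasing and Lipschitz, and $0<\int_{\real^k}K(\|u\|^2)\,du<\infty$.
\end{assumptionK}

\subsection{The sample objective function and its uniform convergence}

\begin{definition}
The weight of observation $i$ in the slice through $\X_j$, and the moments of the response in that slice, are
\[
w_i(\V,\X_j)=\frac{K(d_i(\V,\X_j)/h_n)}{\sum_{m=1}^nK(d_m(\V,\X_j)/h_n)},
\qquad
\bar y_l(\V,\X_j)=\sum_{i=1}^nw_i(\V,\X_j)Y_i^l .
\]
The local variance and the sample objective function are
\[
\tilde L_n(\V,\X_j)=\bar y_2(\V,\X_j)-\bar y_1(\V,\X_j)^2,
\qquad
L_n(\V)=\frac1n\sum_{j=1}^n\tilde L_n(\V,\X_j).
\]
\end{definition}

Each denominator contains the term $K(0)>0$, so $L_n$ is well defined and continuous.

\begin{thm}\label{thm:unif}
Under (D.1), (H.1), (H.2) and (K), the function $L$ is continuous and
\[
\sup_{\V\in\spc(p,q)}|L_n(\V)-L(\V)|\to0\quad\text{almost surely.}
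\]
\end{thm}

\subsection{Consistency of the Conditional Variance Estimator}

\begin{definition}
Let $\widehat\V_q$ minimize $L_n$ over $\spc(p,q)$. The \textbf{Conditional Variance Estimator} $\widehat\B_k$ is a basis of $\spn\{\widehat\V_q\}^\perp$.
\end{definition}

\begin{thm}\label{thm:cons}
Under (D.1), (H.1), (H.2) and (K), almost surely every limit point of $\widehat\V_q$ as $n\to\infty$ minimizes $L$. If (D.2) also holds, then
\[
\|\Pbf_{\widehat\B_k}-\Pbf_\B\|\to0\quad\text{almost surely.}
\]
\end{thm}

Both theorems are proved in the Appendix. They contain Theorems~3 and~4 of \cite{FB}, which assert convergence in probability. Indeed, assumptions (A.1)--(A.4) of that paper imply (D.1), and (D.2) was discussed above. Its condition (K.1) makes the kernel non-increasing and integrable, and either alternative in its (K.2) makes it Lipschitz. Condition (H.1) is the same in both papers, and the requirement $\log(n)/(nh_n^{k/2})\to0$ there implies (H.2).

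\subsection{Admissible bandwidths}

The theorems of \cite{FB} further require $\log n=O(nh_n^{3k/2})$, which is used to truncate an unbounded response. For the order $h_n\asymp n^{-2/(4+k)}$ of the plug-in rule in \cite{FB}, one has $nh_n^{3k/2}\asymp n^{(4-2k)/(4+k)}$, so that requirement is met only when $k=1$. Deterministic bandwidths of this order satisfy (H.1) and (H.2) for every $k$.

\section{Discussion}

A local variance is hard to estimate where the predictor density is small. The consistency of CVE does not depend on doing so, because only the average over slices matters and no observation can have a large effect on that average. Working with the average removes the supremum over slice locations, and with it the boundary analysis, the regularity of the conditional moments and the second covering. The same bound on the weights lets us truncate the response at a fixed level, which is why two moments suffice in place of eight.

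The result covers Gaussian predictors, for which the example in Section~4.1 of \cite{FB} suggested that the theory should hold, as well as heteroscedastic errors. It gives no rates for individual kernel sums. Such rates are intermediate steps in \cite{FB} and are not part of the two theorems reproved here.

\section{Appendix}

Assumptions (D.1), (H.1), (H.2) and (K) are in force throughout. Put $\kappa(u)=K(\|u\|^2)$ for $u\in\real^k$. Multiplying $K$ by a constant does not change the weights, so we take $\int\kappa=1$. We begin with the bound on the total weight of an observation.

\begin{lemma}\label{lem:weights}
There is a constant $C_K<\infty$, depending only on $K$ and $k$, such that for every sample, bandwidth, $\V$ and $i$,
\[
\sum_{j=1}^nw_i(\V,\X_j)\le C_K .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
With $z_j=\U^T(\X_j-\X_i)/\sqrt{h_n}$, we have $w_i(\V,\X_j)=\kappa(z_j)/\sum_m\kappa(z_m-z_j)$. Choose $\rho>0$ with $K(\rho^2)>0$, and partition $\real^k$ into congruent cubes $Q$ of diameter $\rho$. If a cube contains $N\ge1$ of the $z_j$, each of the $N$ corresponding denominators is at least $NK(\rho^2)$. Summing cube by cube gives
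\[
\sum_jw_i(\V,\X_j)\le\frac1{K(\rho^2)}\sum_Q\sup_Q\kappa=:C_K .
\]
For $u\in Q$ we have $\sup_Q\kappa\le K((\|u\|-\rho)_+^2)$. This function of $u$ is bounded, and is at most $\kappa(u/2)$ when $\|u\|\ge2\rho$. It is therefore integrable, and $C_K<\infty$.
\end{proof}

The next lemma uses \textbf{McDiarmid's inequality} \cite{McD}: if $F$ is a measurable function of $n$ independent random vectors, and changing any one argument changes $F$ by at most $b$, then
\[
\Pb(|F-\E F|>t)\le2\exp\big(-2t^2/(nb^2)\big),\qquad t>0 .
\]
Lemmas~\ref{lem:fluct} and~\ref{lem:mean} deal with the fluctuation and the expectation of $L_n$ for a bounded response.

\begin{lemma}\label{lem:fluct}
If $|Y|\le1$, then $\sup_\V|L_n(\V)-\E L_n(\V)|\to0$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
For nonzero $a\in[0,\infty)^n$, let $m_l(a)=\sum_ia_iY_i^l/\sum_ia_i$ and $v(a)=m_2(a)-m_1(a)^2\in[0,1]$. The identity $m_l(a)-m_l(a')=\sum_i(a_i-a_i')(Y_i^l-m_l(a'))/\sum_ia_i$ and the bound $|m_l|\le1$ give
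\begin{equation}\label{stab}
|v(a)-v(a')|\le6\,\frac{\sum_i|a_i-a_i'|}{\sum_ia_i}.
\end{equation}
Note that $\tilde L_n(\V,\X_j)=v(a)$ for $a_i=K(d_i(\V,\X_j)/h_n)$, and that $a_j=K(0)$. We use \eqref{stab} twice.

First, delete observation $i$, keeping $\V$ and $h_n$ fixed. The sum $\sum_j\tilde L_n(\V,\X_j)$ loses its $i$th term. In every other term $a_i$ is set to zero, which by \eqref{stab} changes that term by at most $6w_i(\V,\X_j)$. By Lemma~\ref{lem:weights}, the sum changes by at most $c=1+6C_K$. Two samples that differ only in observation $i$ agree once it is deleted, so their values of $L_n(\V)$ differ by at most $2c/n$. McDiarmid's inequality yields
\begin{equation}\label{conc}
\Pb\big(|L_n(\V)-\E L_n(\V)|>t\big)\le2\exp\big(-nt^2/(2c^2)\big).
\end{equation}

Second, replace $\V$ by $\V'$ with $\|\Pbf_\V-\Pbf_{\V'}\|\le n^{-4}$. This changes $d_i(\V,\X_j)$ by at most $n^{-4}\|\X_i-\X_j\|^2$. By (H.2), $h_n\ge n^{-2}$ for large $n$. If $\Lambda$ is the Lipschitz constant of $K$, then \eqref{stab} gives, for such $n$,
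\[
|L_n(\V)-L_n(\V')|\le\frac{6\Lambda}{K(0)\,n^5h_n}\sum_{i,j}\|\X_i-\X_j\|^2
\le\frac{12\Lambda}{K(0)\,n^2}\sum_i\|\X_i\|^2 .
\]
The right side does not depend on $\V$ or $\V'$, and it tends to zero almost surely and in mean. It thus suffices to take the supremum over a set of $\V$ whose projections form an $n^{-4}$-net. The projections lie in a bounded subset of $\real^{p\times p}$, so $O(n^{4p^2})$ points are enough. The union bound over these points in \eqref{conc} is summable in $n$ for every $t>0$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mean}
If $|Y|\le1$, then $L$ is continuous and $\sup_\V|\E L_n(\V)-L(\V)|\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
It is enough to prove that, for every $\V$,
\begin{equation}\label{joint}
\E L_n(\V')\to L(\V)\quad\text{as }(n,\V')\to(\infty,\V).
\end{equation}
Indeed, given $\varepsilon>0$, we then have $|\E L_n(\V')-L(\V)|\le\varepsilon$ for all large $n$ and all $\V'$ in a neighborhood of $\V$. Letting $n\to\infty$ gives $|L(\V')-L(\V)|\le\varepsilon$ there, so $L$ is continuous. Moreover $|\E L_n-L|\le2\varepsilon$ on this neighborhood for large $n$, and finitely many such neighborhoods cover $\spc(p,q)$.

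To prove \eqref{joint}, let $\V_n\to\V$ along any sequence of sample sizes tending to infinity. We need only show $\E L_n(\V_n)\to L(\V)$ along a subsequence, so we may assume that the complementary bases converge, $\U_n\to\U$. For $l=0,1,2$ and $z\in\real^k$, put $\psi_l(x)=\E(Y^l\mid\X=x)f_\X(x)$ and
\[
t^{(l)}(z)=\int_{\real^q}\psi_l(\U z+\V r)\,dr,
\qquad
t_n^{(l)}(z)=\frac1{(n-1)h_n^{k/2}}\sum_{i=2}^n\kappa\Big(\frac{\U_n^T\X_i-z}{\sqrt{h_n}}\Big)Y_i^l .
\]
Then $t^{(0)}$ is the density of $\U^T\X$, and $t^{(l)}(z)/t^{(0)}(z)=\E(Y^l\mid\U^T\X=z)$. A change of variables gives
\[
\E t_n^{(l)}(z)=\int_{\real^k}\kappa(u)\int_{\real^q}\psi_l\big(\U_n(z+\sqrt{h_n}\,u)+\V_nr\big)\,dr\,du .
\]
Rigid motions act continuously on $L^1(\real^p)$: this is clear for continuous functions of compact support, and it extends by density because the motions preserve the norm. Hence, for each $u$, the inner integrand converges to $\psi_l(\U z+\V r)$ in $L^1(dz\,dr)$, by (H.1). The $L^1$ distance is at most $2$, so dominated convergence in $u$ gives $\E t_n^{(l)}\to t^{(l)}$ in $L^1(\real^k)$. After passing to a subsequence, the convergence also holds almost everywhere. The case $u=0$, $l=0$ shows that the density $f_n$ of $\U_n^T\X$ tends to $t^{(0)}$ in $L^1(\real^k)$.

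Let $\delta_n=K(0)/((n-1)h_n^{k/2})$, which tends to zero by (H.2). Since $\kappa^2\le K(0)\kappa$ and $|Y|\le1$, we have $\Var\,t_n^{(l)}(z)\le\delta_n\E t_n^{(0)}(z)$. By Chebyshev's inequality, $t_n^{(l)}(z)\to t^{(l)}(z)$ in probability for almost every $z$.

The functions $t_n^{(l)}$ are independent of $(Y_1,\X_1)$, and given $\U_n^T\X_1=z$,
\[
\bar y_l(\V_n,\X_1)=\frac{t_n^{(l)}(z)+\delta_nY_1^l}{t_n^{(0)}(z)+\delta_n}.
\]
As $|Y_1|\le1$ and $0\le\tilde L_n\le1$, bounded convergence gives
\[
\ell_n(z):=\E\big(\tilde L_n(\V_n,\X_1)\mid\U_n^T\X_1=z\big)\to\Var(Y\mid\U^T\X=z)
\]
for almost every $z$ with $t^{(0)}(z)>0$. The $n$ local variances have the same distribution and $0\le\ell_n\le1$, so
\[
\E L_n(\V_n)=\int\ell_nf_n=\int\ell_n\,t^{(0)}+o(1)\to L(\V).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
For bounded $Y$, rescale and combine Lemmas~\ref{lem:fluct} and~\ref{lem:mean}.

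In general, write $L_n(\V;Y)$ and $L(\V;Y)$ to show the dependence on the response. Both are nonnegative quadratic forms in the response, so their square roots satisfy the triangle inequality. By Lemma~\ref{lem:weights} and \eqref{L}, for all $\V$,
\begin{equation}\label{L2}
L_n(\V;Y)\le\frac1n\sum_{i,j}w_i(\V,\X_j)Y_i^2\le\frac{C_K}n\sum_iY_i^2,
\qquad
L(\V;Y)\le\E(Y^2).
\end{equation}
For a positive integer $M$, split $Y=Y1_{\{|Y|\le M\}}+Y1_{\{|Y|>M\}}$. Apply the bounded case to the first part, and apply \eqref{L2} and the strong law of large numbers to the second. With $\tau_M^2=\E(Y^21_{\{|Y|>M\}})$, this gives
\[
\limsup_{n\to\infty}\,\sup_\V\big|L_n(\V)^{1/2}-L(\V)^{1/2}\big|\le(1+C_K^{1/2})\,\tau_M\quad\text{almost surely.}
\]
The right side tends to zero as $M\to\infty$. Since $L$ is bounded, $L_n\to L$ uniformly, almost surely. As a uniform limit of continuous functions, $L$ is continuous.
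\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Because $\widehat\V_q$ minimizes $L_n$,
\[
L(\widehat\V_q)\le\min_\V L(\V)+2\sup_\V|L_n(\V)-L(\V)| .
\]
By Theorem~\ref{thm:unif}, almost surely every limit point $\V$ of $\widehat\V_q$ minimizes $L$. Under (D.2), Theorem~\ref{thm:pop}(a) gives $\I_p-\Pbf_\V=\Pbf_\B$ for each such $\V$. Since $\spc(p,q)$ is compact, $\Pbf_{\widehat\B_k}=\I_p-\Pbf_{\widehat\V_q}\to\Pbf_\B$ almost surely.
\end{proof}

\end{document}
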